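# Hybrid integrator-gain system based integral resonant control of infinite-dimensional negative imaginary systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study a hybrid integrator-gain system (HIGS) based integral resonant controller (IRC) in feedback with a SISO negative imaginary (NI) plant. The plant is given by a contraction semigroup on a Hilbert space with a boundedly invertible generator. We show that the loop is globally exponentially stable if and only if the plant is exponentially detectable and the DC loop gain is less than one. We then consider structures whose undamped modes are all coupled to the actuator. Under the gain condition and a bound on the modal overlap, the worst-case time to halve the energy is comparable to the reciprocal of the smallest modal gain, with no further dependence on the number of modes. With infinitely many undamped modes, exponential stability is impossible. The gain condition is nevertheless necessary and sufficient for global asymptotic stability in the energy norm in two cases. The first is that of finite overlap and sufficiently fast decay of the modal gains. The second, under a summability condition met by point-actuated strings and simply supported rectangular plates, is that of almost every perturbation of the resonant frequencies within an arbitrarily small tolerance.

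**Index Terms**—hybrid integrator-gain system, integral resonant control, negative imaginary system, infinite-dimensional system, spillover, stability.

## I. INTRODUCTION

Negative imaginary (NI) systems theory [1], [2] deals with plants such as flexible structures with colocated force actuators and position sensors. Its basic result reduces the stability of a positive feedback loop to a condition on the DC loop gain. This condition does not involve the order of the plant, which matters because a flexible structure has infinitely many modes. Linear NI systems of infinite order are studied in [3].

The integral resonant controller (IRC) [4] is a standard damping controller for NI plants. It consists of an integrator and a negative feedthrough. A hybrid integrator-gain system (HIGS) [5] is an integrator that switches to a static gain when this is needed to keep its input and output in a sector. Well-posedness of finite-dimensional HIGS loops is treated in [6], [7], and HIGS are used to stabilize finite-dimensional NI plants in [8]. Shi and Petersen [9] combined the two ideas in the HIGS-based IRC. Their main theorem [9, Theorem 2] says that every minimal, strictly proper, finite-dimensional SISO NI plant is asymptotically stabilized by some HIGS-based IRC. The proof uses LaSalle's principle and takes the integrator frequency sufficiently small. Later work treats discrete-time and multivariable loops; see [10]. These results concern plants of finite order and give no decay rate. We are not aware of a published stability theorem for a HIGS loop with infinitely many undamped modes.

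In infinite dimensions, LaSalle's principle requires precompact trajectories. Known results for nonlinear loops use monotonicity of the feedback [11], projection onto a convex set [12], or smoothness of the controller [13]. Without such structure one often obtains only weak convergence [14]. A HIGS has a discontinuous vector field and a nonconvex sector. Moreover, its switching generates harmonics, which can feed energy to the high modes on which the controller has least effect.

In this paper, we extend the theorem of [9] to SISO NI plants on a Hilbert space with a boundedly invertible generator. All results hold for every positive integrator frequency.

1. If the DC loop gain is less than one, then the output is square integrable and the variations of the control over unit intervals are square summable. The bound does not depend on the order of the plant (Theorem 1).
2. The loop is globally exponentially stable exactly when the gain condition holds and the plant is exponentially detectable (Theorem 2). This contains [9, Theorem 2].
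3. For undamped modes with positive gains $g_k$ and bounded overlap, and under the gain condition, the energy half-life is of exact order $1/\min_k g_k$ (Theorem 3).
4. With infinitely many such modes, the gain condition is equivalent to global asymptotic stability in the energy norm, provided a spillover inequality holds (Theorem 4). The inequality holds if $g_k=O(e^{-b\sqrt k})$ for some $b>0$. Under a summability condition that allows polynomially decaying gains, the equivalence holds for almost every perturbation of the frequencies (Theorem 5).

The last item is the main contribution. It does not cover every structure. In particular, for the exactly uniform string with an end force, we prove that the output and the largest modal energy tend to zero, but we do not decide whether the total energy does.

Section II describes the plant and the controller. Section III constructs solutions and proves Theorems 1 and 2. Section IV estimates the half-life, and Section V treats infinitely many undamped modes. Section VI gives examples and Section VII concludes.

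*Notation:* $j$ is the imaginary unit and $\|\cdot\|_2$ is the $L^2$ norm of a function. The Laplace transform is $\mathcal L$, and $\hat v(\lambda)=\int e^{-j\lambda t}v(t)\,dt$. For a finite real signed measure $\mu$, we put $\hat\mu(\lambda)=\int e^{-j\lambda t}d\mu(t)$ and

$$\|\mu\|_1=|\mu|(\mathbb R),\qquad \|\mu\|_2^2=\sum_{n\in\mathbb Z}|\mu|([n,n+1))^2 .$$

$K$ denotes a positive constant that may change from line to line. We use the Fejér kernel

$$F(t)=\Big(\frac{\sin(t/2)}{t/2}\Big)^2=\int_{-1}^1(1-|\lambda|)e^{j\lambda t}d\lambda .\tag{1}$$

It satisfies $0\le F(t)\le\min\{1,4/t^2\}$, and $F\ge 1/2$ on $[-1,1]$.

## II. PRELIMINARIES

### A. Negative imaginary systems

**Lemma 1** (NI lemma [15]). Let $(A,B,C)$ be a minimal realization of a square, strictly proper, real-rational transfer function $G$. Then $G$ is NI if and only if $\det A\ne0$ and there is $Y=Y^T>0$ with $AY+YA^T\le0$ and $B=-AYC^T$.

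Give the state space the inner product $x_1^TY^{-1}x_2$ and put $c=YC^T$. A SISO plant as in Lemma 1 then reads

$$\dot x=A(x-cu),\qquad y=\langle c,x\rangle,\tag{2}$$

and $e^{At}$ is a contraction. This form makes sense in any dimension.

**Definition 1.** An *NI plant* is a system (2) on a real Hilbert space $\mathcal X$, where $c\in\mathcal X$, the operator $A$ generates a strongly continuous contraction semigroup $T(t)$, and $A$ has a bounded inverse. It is *exponentially detectable* if $A-\ell\langle c,\cdot\rangle$ generates an exponentially stable semigroup for some $\ell\in\mathcal X$.

The vector $c$ need not lie in the domain of $A$, so boundary and point actuators are allowed. The transfer function is

$$G(s)=g-s\langle c,(sI-A)^{-1}c\rangle,\qquad g:=\|c\|^2=G(0),$$

where $\langle c,\cdot\rangle$ is extended complex-linearly. Put $\xi=x-cu$ and $p=\langle c,\xi\rangle=y-gu$. For a continuous input of locally bounded variation, (2) is understood in the mild sense:

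$$\xi(t)=T(t)\xi(0)-\int_0^tT(t-s)c\,du(s).\tag{3}$$

Consequently,

$$y(t)=y_{\rm f}(t)+\int_0^t\chi(t-s)\,du(s),\tag{4}$$

where $y_{\rm f}(t)=\langle c,T(t)\xi(0)\rangle+gu(0)$ and $\chi(t)=g-\langle c,T(t)c\rangle$. The kernel $\chi$ is continuous, with $\chi(0)=0$ and $|\chi|\le2g$.

### B. HIGS-based IRC

Let $\omega_h>0$, $k_h>0$ and $D\le0$, and put $\widetilde\kappa=k_h/(1-k_hD)$. The HIGS-based IRC of [9], with input $y$ and with state and output $u$, evolves in the sector $yu\ge u^2/\widetilde\kappa$ according to

$$\begin{cases}u=\widetilde\kappa y,&\text{if } u=\widetilde\kappa y\text{ and }\omega_hy^2>k_hy\dot y,\\ \dot u=\omega_h(y+Du),&\text{otherwise.}\end{cases}\tag{5}$$

The two cases are the gain mode and the integrator mode. The value $D=0$ gives a plain HIGS. We write

$$e=y+Du,\qquad \delta=\frac1{\widetilde\kappa}-g,\qquad z=y-\frac u{\widetilde\kappa}=e-\frac u{k_h}=p-\delta u .$$

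The gain condition $\widetilde\kappa G(0)<1$ means that $\delta>0$. The sector constraint is $uz\ge0$, and it implies

$$|e|=|z|+\frac{|u|}{k_h}\le|z|+\frac{|u|}{\widetilde\kappa}=|y|,\qquad ze\ge z^2.\tag{6}$$

## III. HIGS-BASED IRC FOR INFINITE-DIMENSIONAL NI SYSTEMS

### A. Solutions of the closed-loop system

The output of a finite-energy motion need not be differentiable. We therefore restate (5) without $\dot y$.

**Definition 2.** A *solution* of the closed loop is a pair $(x,u)$ on $[0,\infty)$ such that $u$ is continuous and of locally bounded variation, (3) holds, and

- (S1) $uz\ge0$;
- (S2) $\dot u(t)=\omega_he(t)$ at each $t>0$ with $z(t)\ne0$;
- (S3) $|u(t)|\le|u(s)|+\omega_h\int_s^t|e|$ whenever $0\le s\le t$.

For locally absolutely continuous $y$ and $u$, these conditions are equivalent to the sector constraint together with (5) almost everywhere. Indeed, at almost every time with $z=0$ we have $\dot u=\widetilde\kappa\dot y$ and $e=\widetilde\kappa y/k_h$. If $y\neq0$ there, (S3) reads $k_hy\dot y\le\omega_hy^2$. Strict inequality is the gain mode, and equality says that $\dot u=\omega_he$. On the set where $y=0$, we have $\dot u=0=\omega_he$ almost everywhere.

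Time shifts of solutions are solutions. We neither claim nor use uniqueness: all stability statements refer to all solutions, in the norm $\|x\|+|u|$. The next proof adapts Moreau's catching-up scheme [16].

**Lemma 2.** Every initial state satisfying (S1) is the initial state of a solution.

*Proof.* Let $J(y)$ be the closed interval with endpoints $0$ and $\widetilde\kappa y$. Fix a step $\Delta>0$. We construct a step function $u^\Delta$, equal to $u_i$ on $[i\Delta,(i+1)\Delta)$, with $u_0=u(0)$. Let $y^\Delta$ be its response (4), and put $y_i=y^\Delta(i\Delta)$ and $e_i=y_i+Du_i$. Since $\chi(0)=0$, the value $y_{i+1}$ depends only on $u_0,\dots,u_i$. Define $u_{i+1}$ as the point of $J(y_{i+1})$ nearest to $v_i=u_i+\Delta\omega_he_i$.

The point $u_{i+1}$ lies between $0$ and $v_i$, so $|u_{i+1}-v_i|=|v_i|-|u_{i+1}|$. With (6), this gives

$$|u_{i+1}|\le|u_i|+\Delta\omega_h|e_i|,\qquad |u_{i+1}-u_i|\le|u_i|-|u_{i+1}|+2\Delta\omega_h|y_i| .$$

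Sum the second inequality and use (4) and the discrete Gronwall inequality. It follows that the variation of $u^\Delta$ on each compact interval is bounded uniformly in $\Delta\le1$. The extension of $\chi$ by zero is continuous, so the functions $y^\Delta$ are locally bounded and equicontinuous.

For $n>i$, the interval $J(y_n)$ contains a point within $\widetilde\kappa|y_n-y_i|$ of $u_i$, and $u_n$ lies between that point and $v_{n-1}$. Induction on $n$ gives

$$|u_n-u_i|\le\Delta\omega_h\sum_{l=i}^{n-1}|y_l|+\widetilde\kappa\max_{i\le l\le n}|y_l-y_i| .$$

By the Arzelà–Ascoli theorem, $(u^\Delta,y^\Delta)$ converges locally uniformly, along some sequence $\Delta\to0$, to a continuous pair $(u,y)$. The variation bounds show that $u$ has locally bounded variation and that (4) holds in the limit. Define $x$ by (3). Conditions (S1) and (S3) pass to the limit.

If $z(t)>0$, then $0\le v_i\le\widetilde\kappa y_{i+1}$ for small $\Delta$ and all $i\Delta$ in a fixed neighbourhood of $t$. Hence $u_{i+1}=v_i$ there, which gives (S2). The case $z(t)<0$ is symmetric. ∎

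Let $V(s,t)$ be the total variation of $u$ on $[s,t]$, and put $V_n=V(n,n+1)$. We use the Lyapunov function of [9], which in the present notation is

$$W=\tfrac12\|x\|^2-uy+\frac{u^2}{2\widetilde\kappa}=\tfrac12\|\xi\|^2+\tfrac\delta2u^2 .$$

**Lemma 3.** Every solution satisfies, for $0\le s\le t$,

$$V(s,t)\le|u(s)|+2\omega_h\int_s^t|y|,\tag{7}$$

$$W(t)+\omega_h\int_s^tz^2\le W(s).\tag{8}$$

If $\delta>0$, the loop is Lyapunov stable. If $\delta\le0$, some solution does not tend to zero.

*Proof.* By (S3), $|u(t)|$ is the difference of the nondecreasing functions $\omega_h\int_0^t|e|$ and $\omega_h\int_0^t|e|-|u(t)|$. A continuous real function has the same variation as its modulus. Together with (6), this proves (7).

By (3), the distance from $\xi(t)$ to $T(t-s)[\xi(s)-c(u(t)-u(s))]$ is at most $V(s,t)\sup_{r\le t-s}\|T(r)c-c\|$. Hence

$$\tfrac12\|\xi(t)\|^2\le\tfrac12\|\xi(s)\|^2-p(s)(u(t)-u(s))+o(1)V(s,t)$$

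as $t-s\to0$, uniformly on compact intervals. Summing over finer and finer partitions gives $\frac12\|\xi(t)\|^2-\frac12\|\xi(s)\|^2\le-\int_s^tp\,du$. Therefore, by (S2),

$$W(t)-W(s)\le-\int_s^tz\,du=-\omega_h\int_s^tze .$$

Now (6) gives (8).

If $\delta>0$, then $W$ is equivalent to $\|x\|^2+u^2$, and stability follows. If $\delta=0$, then $(x,u)\equiv(c,1)$ is a solution. If $\delta<0$, the state $(c,1)$ satisfies (S1) and has $W<0$, so by (8) no solution starting there tends to zero. ∎

### B. An estimate independent of the plant order

Inequality (8) controls only $z$, which vanishes in the gain mode. To control $u$, we use the fact that $u$ can grow from a zero only by paying in $z$. A signal that seldom changes sign must have low-frequency content. This principle is classical (see [17]), and we need the following quantitative form.

**Lemma 4.** Let $\alpha,\lambda_0>0$. Suppose that $v\in L^2(\mathbb R)$ is real and continuous, that $0\le f\in L^2(\mathbb R)$, and that

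$$|v(t)|\le e^{\alpha(t-s)}\Big(|v(s)|+\int_s^tf\Big)\quad\text{for all } s\le t.\tag{9}$$

Then, with $K$ depending only on $\alpha$ and $\lambda_0$,

$$\|v\|_2^2\le K\Big(\|f\|_2^2+\int_{-\lambda_0}^{\lambda_0}|\hat v|^2\Big).$$

*Proof.* After rescaling time, we may assume that $\lambda_0=1$. Put $f_R(t)=\int_{t-R}^tf$, so that $\|f_R\|_2\le R\|f\|_2$, and let

$$I=\iint_{s<t}F(t-s)|v(t)v(s)|\,ds\,dt .$$

Multiply (9) by $|v(t)|$ and integrate over $t-1\le s\le t$ and $t\in\mathbb R$. This gives

$$\|v\|_2^2\le e^\alpha\big(2I+\|v\|_2\|f\|_2\big).\tag{10}$$

If the modulus is removed from $I$, then by (1) the integral becomes $\frac12\int_{-1}^1(1-|\lambda|)|\hat v|^2$. The difference is twice the part of $I$ on which $v(s)v(t)<0$. There, $v$ has a zero in $(s,t)$, so (9) gives $|v(t)|\le e^{\alpha R}f_R(t)$ when $t-s\le R$. When $t-s>R$, we use $\int_R^\infty F\le4/R$. By the Cauchy–Schwarz inequality,

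$$I\le\frac12\int_{-1}^1|\hat v|^2+2R^2e^{\alpha R}\|f\|_2\|v\|_2+\frac8R\|v\|_2^2 .$$

Take $R=32e^\alpha$ and substitute in (10). We obtain $\frac12\|v\|_2^2\le e^\alpha\int_{-1}^1|\hat v|^2+K\|f\|_2\|v\|_2$, which implies the claim. ∎

**Theorem 1.** Consider an NI plant and a HIGS-based IRC with $\widetilde\kappa G(0)<1$. Every solution satisfies $u(t)\to0$, $y(t)\to0$ and

$$\int_0^\infty(u^2+y^2)+\sum_{n=0}^\infty V_n^2\le K_0W(0).\tag{11}$$

The constant $K_0$ depends only on $\omega_h,k_h,D$ and on upper bounds for $1/\delta$ and $\|A^{-1}\|$.

*Proof.* Note that $g<1/\widetilde\kappa$. By (8), $\|x\|^2+u^2\le KW(0)$ and $\|z\|_2^2\le W(0)/\omega_h$. Take Laplace transforms in (3) and use $\delta u=p-z$. For $\operatorname{Re}s>0$ we get

$$\big(\delta+s\langle c,(sI-A)^{-1}c\rangle\big)\mathcal Lu(s)=\langle c,(sI-A)^{-1}x(0)\rangle-\mathcal Lz(s).$$

Choose $\lambda_0>0$ so small that $4\lambda_0\|A^{-1}\|\le1$ and $8\lambda_0\|A^{-1}\|\le\widetilde\kappa\delta$. For $|s|\le2\lambda_0$ we then have $\|(sI-A)^{-1}\|\le2\|A^{-1}\|$, and the coefficient of $\mathcal Lu$ has modulus at least $\delta/2$. Plancherel's theorem for $z$ gives

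$$\int_{-\lambda_0}^{\lambda_0}|\mathcal Lu(\eta+j\lambda)|^2d\lambda\le KW(0)\quad\text{for } 0<\eta\le\lambda_0 .\tag{12}$$

Define $v$ and $f$ as follows:

- for $t\ge0$, put $v=e^{-\eta t}u$ and $f=\omega_h|z|$;
- for $-1\le t<0$, put $v=(1+t)u(0)$ and $f=|u(0)|$;
- for $t<-1$, put $v=f=0$.

Then $v\in L^2$. By (S3), (6) and Gronwall's inequality, (9) holds with $\alpha=\omega_h/k_h$. Also, $|\hat v(\lambda)-\mathcal Lu(\eta+j\lambda)|\le|u(0)|$. Lemma 4 and (12) give $\|v\|_2^2\le KW(0)$, uniformly in $\eta$. Letting $\eta\to0$ bounds $\|u\|_2$, and hence $\|y\|_2$, since $y=z+u/\widetilde\kappa$.

Averaging (S3) over $s\in[t-1,t]$ gives $|u(t)|\le(\widetilde\kappa+\omega_h)\int_{t-1}^t|y|$ for $t\ge1$. Thus $u(t)\to0$, and (7) yields the bound on $\sum V_n^2$.

Finally, for $0\le r\le1$, (3) gives

$$|p(t+r)-p(t)|\le\|T(r)^*c-c\|\,\|\xi(t)\|+gV(t,t+1).$$

The first term tends to zero with $r$, uniformly in $t$. The second tends to zero as $t\to\infty$. Since $p\in L^2$, it follows that $p(t)\to0$, and so $y(t)\to0$. ∎

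### C. Exponential stability of the interconnection

**Theorem 2.** The interconnection of an NI plant and a HIGS-based IRC is globally exponentially stable if and only if $\widetilde\kappa G(0)<1$ and the plant is exponentially detectable.

*Proof.* *Sufficiency.* Let $A-\ell\langle c,\cdot\rangle$ generate $S(t)$, with $\|S(t)\|\le Ke^{-\beta t}$ and $\beta>0$. By variation of constants,

$$\xi(t)=S(t)\xi(0)+\int_0^tS(t-s)\big(\ell p(s)\,ds-c\,du(s)\big).$$

Hence

$$\sup_{[n,n+1]}\|\xi\|\le Ke^{-\beta n}\|\xi(0)\|+K\sum_{i=0}^ne^{-\beta(n-i)}\big(\|p\|_{L^2(i,i+1)}+V_i\big).$$

Young's convolution inequality and (11) give

$$\sum_n\sup_{[n,n+1]}\|\xi\|^2\le KW(0).\tag{13}$$

We finish as in Datko's theorem [18]. Since $W$ is nonincreasing, $tW(t)\le\int_0^\infty W\le K_1W(0)$, with $K_1$ independent of the solution. Applied to time shifts, this shows that $W$ is at least halved on every interval of length $2K_1$.

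*Necessity.* The gain condition is necessary by Lemma 3. Suppose that the plant is not exponentially detectable. Let $S(t)$ be generated by $A-c\langle c,\cdot\rangle$. With $q(t)=\langle c,S(t)\zeta\rangle$, we have

$$\|S(t)\zeta\|^2+2\int_0^tq^2\le\|\zeta\|^2,\qquad T(t)\zeta=S(t)\zeta+\int_0^tT(t-s)c\,q(s)\,ds .$$

Fix $t_1>0$. Since $S$ is not exponentially stable, $\|S(t_1)\|=1$. Choose unit vectors $\zeta_i$ with $\|S(t_1)\zeta_i\|\to1$. The two relations above show that $\|T(t_1)\zeta_i\|\to1$ and that $\langle c,T(\cdot)\zeta_i\rangle\to0$ in $L^2(0,t_1)$.

Consider solutions starting at $(\zeta_i,0)$. By (4) and (7),

$$V(0,t)\le2\omega_h\int_0^t\big(|\langle c,T(s)\zeta_i\rangle|+2gV(0,s)\big)ds .$$

Gronwall's inequality gives $V(0,t_1)\to0$ as $i\to\infty$. Then (3) gives $\|x(t_1)\|\to1$. Since $t_1$ is arbitrary, the loop is not exponentially stable. ∎

A minimal finite-dimensional plant is detectable, so [9, Theorem 2] is a special case of Theorem 2.

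## IV. DECAY TIME FOR STRUCTURES WITH UNDAMPED MODES

In this section, we consider NI plants with transfer function

$$G(s)=G_d(s)+\sum_{k\in\mathcal N}\frac{g_k\Omega_k^2}{s^2+\Omega_k^2},\tag{14}$$

where $\mathcal N=\{1,\dots,N\}$ or $\mathcal N=\{1,2,\dots\}$. We assume that $g_k>0$, $\sum g_k<\infty$ and $\inf\Omega_k>0$. The term $G_d$ comes from an NI plant $(\mathcal X_d,T_d,c_d)$ with $T_d$ exponentially stable, and it may be absent. The realization is

$$\mathcal X=\mathcal X_d\oplus\ell^2(\mathcal N;\mathbb C),\qquad T(t)=T_d(t)\oplus\operatorname{diag}(e^{j\Omega_kt}),\qquad c=\big(c_d,(\sqrt{g_k})_k\big),$$

where $\ell^2$ is regarded as a real Hilbert space. For a structure $\ddot q_k+\Omega_k^2q_k=b_ku$, $y=\sum b_kq_k$ with $b_k>0$, one takes $x_k=\Omega_kq_k-j\dot q_k$ and $g_k=b_k^2/\Omega_k^2$. Then $\frac12\|x\|^2$ is the mechanical energy. By (3),

$$\xi_k(t)=e^{j\Omega_kt}\Big(\xi_k(0)-\sqrt{g_k}\int_0^te^{-j\Omega_ks}du(s)\Big).\tag{15}$$

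Put $\mathcal I=\mathcal N\cup(-\mathcal N)$, $\Omega_{-k}=-\Omega_k$ and $g_{-k}=g_k$. Sums over modes run over $\mathcal N$ unless $\mathcal I$ is indicated. We define the *modal overlap* by

$$M=\sum_{k\in\mathcal I}g_k\nu_k,\qquad \nu_k=\Big(\sum_{l\in\mathcal I,\ l\ne k}\frac1{(\Omega_k-\Omega_l)^2}\Big)^{1/2}.\tag{16}$$

If the frequencies indexed by $\mathcal I$ are at least $\gamma$ apart, then $M\le4G(0)/\gamma$. A uniform gap is not needed for $M$ to be finite.

In this section, constants depend only on the controller, on the decay constants of $T_d$, and on upper bounds for $1/\delta$, $\|A^{-1}\|$ and $M$. The quadratic form in the next proof is that of Hilbert's inequality, as used for mean values of exponential sums in [19].

**Lemma 5.** Suppose that $M<\infty$ and $\widetilde\kappa G(0)<1$, and put $\Phi=(\sum_kg_k|\xi_k|^2)^{1/2}$. Every solution satisfies $\xi_d(t)\to0$ and

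$$\int_0^\infty\big(\|\xi_d\|^2+\Phi^2\big)dt+\int_0^\infty\Phi\,|du|\le KW(0).$$

*Proof.* The proof of (13), with $T_d$ in place of $S$ and with $\ell=0$, gives $\sum_n\sup_{[n,n+1]}\|\xi_d\|^2\le KW(0)$. This proves the claims about $\xi_d$. It also shows that $\tilde p=p-\langle c_d,\xi_d\rangle$ satisfies $\|\tilde p\|_2^2\le KW(0)$.

For $k\in\mathcal N$, put $a_k=\sqrt{g_k}\,\xi_k$, $a_{-k}=\bar a_k$ and $\xi_{-k}=\bar\xi_k$. In the rest of the proof, $k$ and $l$ run over $\mathcal I$. We have $da_k=j\Omega_ka_k\,dt-g_k\,du$ and $2\tilde p=\sum a_k$. Hence

$$4\tilde p^2=2\Phi^2+\sum_{k\ne l}a_k\bar a_l .$$

Define

$$Q=\sum_{k\ne l}\frac{a_k\bar a_l}{j(\Omega_k-\Omega_l)},\qquad P=\sum_{k\ne l}\frac{g_k\bar a_l+g_la_k}{j(\Omega_k-\Omega_l)} .$$

Since $|\Omega_k-\Omega_l|^{-1}\le\sqrt{\nu_k\nu_l}$, the Cauchy–Schwarz inequality gives

$$|Q|\le\Big(\sum|\xi_k|\sqrt{g_k\nu_k}\Big)^2\le4MW(0),\qquad |P|\le2\sqrt2\,M\Phi .$$

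The same bounds hold for the sums of the moduli of the terms, and $\sum|a_k|$ is bounded. We may therefore apply the product rule to each term of $Q$ and sum. This gives

$$\int_0^t(4\tilde p^2-2\Phi^2)=Q(t)-Q(0)+\int_0^tP\,du .$$

Thus, for every integer $n\ge1$,

$$\int_0^n\Phi^2\le KW(0)+\sqrt2M\int_0^n\Phi\,|du| .\tag{17}$$

By (15), $|\Phi(t)-\Phi(s)|\le gV(s,t)$. So $\Phi\le\|\Phi\|_{L^2(i,i+1)}+gV_i$ on $[i,i+1]$, and (11) gives

$$\int_0^n\Phi\,|du|\le\Big(K_0W(0)\int_0^n\Phi^2\Big)^{1/2}+gK_0W(0).\tag{18}$$

Inequalities (17) and (18) bound both integrals by $KW(0)$, uniformly in $n$. ∎

Let $t_{1/2}$ be the infimum of the times $t$ such that $W(t)\le W(0)/2$ for all solutions.

**Theorem 3.** Consider the plant (14) with $M<\infty$ and a HIGS-based IRC with $\widetilde\kappa G(0)<1$. If $\mathcal N$ is finite and $g_{\min}=\min_kg_k$, then

$$\frac1{32\,\omega_h^2K_0\,g_{\min}}\le t_{1/2}\le\frac K{g_{\min}},$$

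where $K$ has only the dependence stated above. If $\mathcal N$ is infinite, then $t_{1/2}=\infty$, and the loop is not exponentially stable.

*Proof.* Let $\mathcal N$ be finite. We have $2W\le\|\xi_d\|^2+\delta u^2+\Phi^2/g_{\min}$, and both $\delta$ and $g_{\min}$ are at most $1/\widetilde\kappa$. Theorem 1 and Lemma 5 give

$$tW(t)\le\int_0^\infty W\le KW(0)/g_{\min}.$$

This proves the upper bound.

For arbitrary $\mathcal N$, start with $u(0)=0$, $\xi_k(0)=1$ and all other components zero. Then $W(0)=1/2$, and (7) and (11) give $V(0,t)\le\omega_h\sqrt{2K_0t}$. If $W(t)\le1/4$, then $|\xi_k(t)|<3/4$, and (15) gives $\sqrt{g_k}\,V(0,t)>1/4$. Hence $t\ge1/(32\omega_h^2K_0g_k)$. This holds for every $k$, and $g_k\to0$ when $\mathcal N$ is infinite. ∎

## V. STRUCTURES WITH INFINITELY MANY UNDAMPED MODES

In this section, $\mathcal N$ is infinite. Lemma 5 controls only a weak norm of the state. We must exclude the escape of energy to modes with smaller and smaller gains.

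### A. Stability under a spillover condition

**Definition 3.** The plant (14) satisfies the *spillover condition* if there are a constant $K$ and a sequence $\varepsilon_n\to0$ with the following property. For all large $n$, with $\theta=2^{-n}$, every finite real signed measure $\mu$ on $[0,1/\theta]$ satisfies

$$\sum_{g_k<\theta}g_k|\hat\mu(\Omega_k)|^2\le K\theta n^2\|\mu\|_1^2+\varepsilon_n\|\mu\|_2^2 .\tag{19}$$

This condition involves only the numbers $g_k$ and $\Omega_k$.

**Theorem 4.** Consider the plant (14) with $M<\infty$ and any HIGS-based IRC.

1. If $\widetilde\kappa G(0)<1$, then every solution satisfies $\sup_k|x_k(t)|\to0$.
2. If the spillover condition holds, then the loop is globally asymptotically stable if and only if $\widetilde\kappa G(0)<1$.

*Proof.* 1) We have $d|\xi_k|^2=-2\sqrt{g_k}\operatorname{Re}\xi_k\,du$. Also, $\liminf_{t\to\infty}|\xi_k(t)|=0$, because $\Phi\in L^2$ and $g_k>0$. Hence $|\xi_k(t)|^2\le2\int_t^\infty\Phi\,|du|$ for all $k$. The right-hand side tends to zero by Lemma 5. Since $x_k=\xi_k+\sqrt{g_k}u$ and $u\to0$, the claim follows.

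2) By Lemma 3, it suffices to show that $W\to0$ when $\delta>0$. Put

$$\psi(t)=\Phi(t)^2+V(0,t)^2/t^2 .$$

Hardy's inequality states that

$$\sum_{n\ge1}\Big(\frac{V_0+\dots+V_{n-1}}n\Big)^2\le4\sum_{n\ge0}V_n^2 .$$

Together with (11) and Lemma 5, it shows that $\psi$ is integrable on $[1,\infty)$. The function $1/(t\log t)$ is not integrable at infinity. So there is a sequence of times $t\to\infty$ along which

$$\psi(t)\,t\log t\to0 .\tag{20}$$

For each large $t$ in this sequence, choose $n$ with $t\log t\le2^n<2t\log t$, and put $\theta=2^{-n}$. Then $t\le1/\theta$ and $n\le K\log t$. Let $\mu$ be the restriction of $du$ to $[0,t]$, so that $\|\mu\|_1=V(0,t)$ and $\|\mu\|_2^2\le K_0W(0)$.

We estimate the modes with $g_k\ge\theta$ by $\Phi$, and the others by (15) and (19):

$$\sum_k|\xi_k(t)|^2\le\frac{\Phi(t)^2}\theta+K\theta n^2V(0,t)^2+2\varepsilon_nK_0W(0)+2\sum_{g_k<\theta}|\xi_k(0)|^2 .$$

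The first two terms are at most $K\psi(t)\,t\log t$, so they tend to zero by (20). The third tends to zero with $\varepsilon_n$. The fourth tends to zero because every $g_k$ is positive. Since $\xi_d\to0$ and $u\to0$, we get $W\to0$ along the sequence. As $W$ is nonincreasing, $W(t)\to0$. ∎

**Corollary 1.** Suppose that $M<\infty$ and $g_k=O(e^{-b\sqrt k})$ for some $b>0$. Then the loop is globally asymptotically stable if and only if $\widetilde\kappa G(0)<1$.

*Proof.* Put $k_0=(2n/b)^2$. For $k>k_0$ we have $g_k\le K\theta e^{-b\sqrt k/2}$. Hence $\sum_{g_k<\theta}g_k\le k_0\theta+K\theta$. Since $|\hat\mu|\le\|\mu\|_1$, inequality (19) holds with $\varepsilon_n=0$. ∎

### B. Stability for almost all resonant frequencies

For point actuators, $g_k$ typically decays only polynomially, and (19) requires cancellation in $\hat\mu$. We show that almost every choice of frequencies provides it.

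Fix gains $g_k>0$ and nominal frequencies $\bar\Omega_k$ with $\inf\bar\Omega_k>0$. The nominal frequencies need not be distinct. We assume that, for some $\sigma\in(0,1)$,

$$\sum_kg_k^{1-\sigma}\,\bar\Omega_k^\sigma\,d_k<\infty,\qquad\text{where } d_k=\sum_l\frac1{1+(\bar\Omega_k-\bar\Omega_l)^2}.\tag{21}$$

The number $d_k\ge1$ measures the density of modes near $\bar\Omega_k$. Fix a tolerance $\rho\in(0,1]$, and let the $\Omega_k$ be independent and uniformly distributed on $[\bar\Omega_k,\bar\Omega_k+\rho]$. In this subsection, constants depend only on these data.

The measure $du$ depends on the frequencies, so (19) must be proved for all $\mu$ simultaneously. We use Maurey's empirical method and a decomposition into level sets. This approach comes from work on the restricted isometry property of random Fourier matrices [20]–[22]. The proof of Theorem 4 tolerates two logarithmic factors and no higher power, so we prove the required one-sided bound directly.

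**Lemma 6.** Under (21), almost surely $M<\infty$ and the spillover condition holds.

*Proof.* *Step 1: the overlap.* Fix $k\ge1$. At most $5d_k$ indices $l\ge1$ satisfy $|\bar\Omega_k-\bar\Omega_l|\le2$. For each such $l\neq k$, we have $\mathbb E|\Omega_k-\Omega_l|^{-(1-\sigma)}\le K$. The other indices $l\in\mathcal I\setminus\{k\}$ contribute at most $Kd_k$ to $\nu_k^2$. The function $r\mapsto r^{1-\sigma}$ is subadditive, so $\mathbb E\nu_k^{1-\sigma}\le Kd_k$ and

$$\mathbb EM^{1-\sigma}\le K\sum_kg_k^{1-\sigma}d_k<\infty .$$

*Step 2: reduction to level sets.* Let $n$ be large, and put $\theta=2^{-n}$ and $\Lambda=\theta^{-1/\sigma}+1$. By (21),

$$\sum_{g_k<\theta}g_k\le K\theta^\sigma,\qquad\sum_{\bar\Omega_k>\Lambda-1}g_k\le K\theta .\tag{22}$$

By the second bound, it suffices to prove (19) with the sum restricted to

$$\mathcal J=\{k:\ g_k<\theta,\ \bar\Omega_k\le\Lambda-1\}.$$

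This set is finite because $d_1<\infty$. By homogeneity, we may assume that $\|\mu\|_1=1$.

Call $\tau\in\{2^{-1},2^{-2},\dots\}$ a *level* if $\tau\ge\sqrt\theta$. There are at most $n$ levels, and

$$r^2\le4\theta+4\sum_\tau\tau^2\,\mathbf 1\{r>\tau\}\quad\text{for } 0\le r\le1.\tag{23}$$

*Step 3: a finite family of approximants.* For a level $\tau$, put $m=\lceil K_2n/\tau^2\rceil$, with $K_2$ chosen below. Let $\mathcal P_\tau$ be the deterministic set of functions

$$f(\lambda)=\frac1m\sum_{i=1}^m\epsilon_ie^{-j\lambda s_i},\qquad\epsilon_i=\pm1,\quad s_i\in\tfrac\theta\Lambda\mathbb Z\cap[0,1/\theta].$$

Then $\log|\mathcal P_\tau|\le Kn^2/\tau^2$. We claim that for each $\mu$ there is $f\in\mathcal P_\tau$ with

$$\sup_{[0,\Lambda]}|f-\hat\mu|\le\tau/4 .\tag{24}$$

To see this, draw the $s_i$ independently from $|\mu|$, and put $\epsilon_i=(d\mu/d|\mu|)(s_i)$. The resulting $f(\lambda)$ has mean $\hat\mu(\lambda)$. By Hoeffding's inequality for the real and imaginary parts, $|f(\lambda)-\hat\mu(\lambda)|>\tau/8$ has probability at most $4e^{-m\tau^2/256}$.

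The grid $\theta^2\mathbb Z\cap[0,\Lambda]$ has at most $e^{Kn}$ points. If $K_2$ is large enough, some draw therefore has error at most $\tau/8$ on the whole grid. Both $f$ and $\hat\mu$ are $(1/\theta)$-Lipschitz, so leaving the grid adds an error of at most $2\theta$. Rounding each $s_i$ down to a multiple of $\theta/\Lambda$ adds at most $\theta$. Since $3\theta\le\tau/8$ for large $n$, (24) follows.

*Step 4: concentration.* For $f\in\mathcal P_\tau$, define the random variable

$$Z_f=\sum_{k\in\mathcal J}\frac{g_k}\theta\,\mathbf 1\{|f(\Omega_k)|>\tau/2\}.$$

Its mean is the deterministic number

$$\bar Z_f=\sum_{k\in\mathcal J}\frac{g_k}{\theta\rho}\int_{\bar\Omega_k}^{\bar\Omega_k+\rho}\mathbf 1\{|f(\lambda)|>\tau/2\}\,d\lambda .$$

The summands of $Z_f$ are independent and lie in $[0,1]$. For $\beta>0$ and $r\in[0,1]$ we have $e^{\beta r}\le1+e^\beta r$, so $\mathbb Ee^{\beta Z_f}\le\exp(e^\beta\bar Z_f)$. Take $\beta=\frac12\sigma n\log2$, so that $e^\beta=\theta^{-\sigma/2}$. By Markov's inequality, the bound

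$$\beta Z_f\le\theta^{-\sigma/2}\bar Z_f+\log|\mathcal P_\tau|+n\tag{25}$$

fails with probability at most $e^{-n}/|\mathcal P_\tau|$. The probability that it fails for some $\tau$ and some $f$ is at most $ne^{-n}$. By the Borel–Cantelli lemma, almost surely (25) holds for all large $n$, all levels $\tau$ and all $f\in\mathcal P_\tau$. Fix frequencies with this property.

*Step 5: conclusion.* Given $\mu$ and a level $\tau$, choose $f$ as in (24). On $[0,\Lambda]$ we have

$$|\hat\mu|>\tau\ \Longrightarrow\ |f|>\tau/2\ \Longrightarrow\ |\hat\mu|>\tau/4 .$$

By (1), for every $\lambda_1\in\mathbb R$,

$$\int_{\lambda_1-1/2}^{\lambda_1+1/2}|\hat\mu|^2\le2\iint F(t-s)\,d|\mu|(s)\,d|\mu|(t)\le K\|\mu\|_2^2 .$$

The last step follows by splitting into unit intervals and using $F(t)\le\min\{1,4/t^2\}$. Chebyshev's inequality and (22) now give $\tau^2\theta\bar Z_f\le K\theta^\sigma\|\mu\|_2^2$. Hence, by (25),

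$$\tau^2\sum_{k\in\mathcal J}g_k\mathbf 1\{|\hat\mu(\Omega_k)|>\tau\}\le\tau^2\theta Z_f\le\frac Kn\big(\theta^{\sigma/2}\|\mu\|_2^2+\theta n^2\big).$$

Summing over the levels and using (23) proves (19) with $\varepsilon_n=K2^{-\sigma n/2}$. ∎

**Theorem 5.** Assume (21), and let $\rho\in(0,1]$. For almost every choice of frequencies $\Omega_k\in[\bar\Omega_k,\bar\Omega_k+\rho]$, with respect to the product of the uniform distributions, the following holds. For every exponentially stable NI part $G_d$ and all $\omega_h>0$, $k_h>0$ and $D\le0$, the interconnection of the plant (14) and the HIGS-based IRC is globally asymptotically stable in the energy norm if and only if $\widetilde\kappa G(0)<1$.

*Proof.* The event in Lemma 6 does not involve $G_d$, the controller or the initial state. On that event, Theorem 4 applies. ∎

## VI. EXAMPLES

Consider a string on $0\le r\le1$ that is fixed at one end and forced at the other:

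$$w_{tt}=w_{rr},\qquad w(0,t)=0,\qquad w_r(1,t)=u(t),\qquad y(t)=w(1,t).$$

Its transfer function $G(s)=\tanh(s)/s$ has the form (14), with $\Omega_k=(k-\frac12)\pi$, $g_k=2/\Omega_k^2$ and $G(0)=1$. Also, $M\le4/\pi$. Fix any $\omega_h,k_h>0$ and $D\le-1$, so that $\widetilde\kappa<1$.

By Theorem 3, the model with the first $N$ modes has an energy half-life of exact order $N^2$. By Theorem 1, the bound (11) holds with one constant for all these models and for the string itself. For the string, the input, the output and the largest modal energy tend to zero. Condition (21) holds for $\sigma<1/3$. Thus, after almost every perturbation of the frequencies within any tolerance $\rho$, the same controller drives every finite-energy solution to zero.

Now leave the end $r=1$ free, apply a distributed force $\phi(r)u(t)$, and measure $y=\int\phi w\,dr$. Let $\phi$ be compactly supported in $(0,1)$, of Gevrey class 2, and orthogonal to no mode. Its modal coefficients are $O(e^{-b\sqrt k})$ for some $b>0$. Corollary 1 then applies with no perturbation of the frequencies.

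Finally, consider a simply supported rectangular plate with a colocated point force and position sensor that lie on no nodal line. Its nominal frequencies are $\alpha_1m_1^2+\alpha_2m_2^2$, with constants $\alpha_1,\alpha_2>0$ and integers $m_1,m_2\ge1$. They need not be separated. In increasing order, $\bar\Omega_k$ is of order $k$, while $g_k=O(k^{-2})$ and $d_k=O(\sqrt k)$. Hence (21) holds for $\sigma<1/6$, and Theorem 5 applies.

## VII. CONCLUSION

We have extended the stabilization theorem for the HIGS-based IRC to SISO NI plants on a Hilbert space with a boundedly invertible generator. Exponential stability is equivalent to the DC gain condition together with exponential detectability. For structures with bounded modal overlap, the weakest modal gain determines the order of the energy half-life. For infinitely many undamped modes with finite overlap, the gain condition characterizes global asymptotic stability whenever the spillover condition holds. This includes gains of size $O(e^{-b\sqrt k})$ and, under (21), almost all resonant frequencies. It remains open whether the spillover condition can be removed, even for the uniform string with an end force.
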